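# When Do Review Counts Reveal Quality? A Trichotomy for Bayesian Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian consumers with heterogeneous tastes see how many earlier buyers liked and disliked a product, and nothing else. Ifrach, Maglaras, and Scarsini (2013) proved that they learn its quality if the price is low enough. We determine what happens at every non-prohibitive price. Let $\alpha$ and $\beta$ be the shares of likes that a high and a low quality product would earn if quality were known. Learning is known to occur when $\alpha>\beta$, and we find its exact speed. Under standard regularity conditions, we show that when $\alpha=\beta$ beliefs converge to the truth in probability, yet almost surely oscillate between 0 and 1 forever. When $\alpha<\beta$, beliefs again oscillate, their log-odds stay bounded in mean, and the number of likes follows one deterministic path under both qualities. The cumulative error over $n$ reviews has order $1$, $\sqrt n$, and $n$ in the three cases. With exponential tastes, the middle case covers a half-line of prices.

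## 1 Introduction

The first thing a shopper sees on a review site is a tally of favorable and unfavorable opinions. The tally is hard to interpret, because it influences who writes the next review. A good record attracts lukewarm customers, who then lower it. A poor record leaves only enthusiasts, who then raise it.

Ifrach, Maglaras, and Scarsini (2013), henceforth IMS, model this feedback with Bayesian consumers and a product of high or low quality. They prove that quality is learned when the ordered history of reviews is public. When only the tally is public, their Proposition 6.2 gives learning for nonnegative tastes and prices below a threshold. The threshold is obtained by continuity from the prices at which everybody buys, where the feedback is absent.

This paper replaces that sufficient condition with a classification. Let $\alpha$ be the probability that a buyer likes a high quality product known to be of high quality. Let $\beta$ be the corresponding probability for low quality. Our main result, Theorem 3.2, gives the following for log-concave noise and tastes with a bounded density.

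| | $\alpha>\beta$ | $\alpha=\beta$ | $\alpha<\beta$ |
|---|---|---|---|
| Learning in probability | yes | yes | no |
| Probability that beliefs converge | 1 | 0 | 0 |
| Order of cumulative error over $n$ reviews | $1$ | $\sqrt n$ | $n$ |

Proposition 3.3 extends the criterion for almost sure learning, and the last row, to noise that is not log-concave.

We then describe the learning trajectory. For $\alpha>\beta$, Proposition 4.1 gives the exact exponential speed of learning, and Corollary 4.2 says precisely when hiding the order of reviews reduces it. For $\alpha<\beta$, Proposition 4.3 shows that high quality earns only a bounded expected number of additional likes, however many reviews are written.

Finally, Proposition 5.1 expresses the three cases in terms of prices. With exponential tastes, the specification that IMS use to study pricing, $\alpha=\beta$ at every price at or above the high quality level.

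The closest earlier work is Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022), who study general rating systems. They prove almost sure learning from summary statistics under *strict separation*, which here means $\alpha>\beta$, and they show that learning can fail without a weak form of separation. We claim neither fact as new. Our contributions are the boundary case, which shows that strict separation is necessary for binary reviews, the description of the market when learning fails, and the exact rates. They also express learning speeds as Kullback–Leibler divergences, and we compare the formulas in Section 4.

Ifrach, Maglaras, Scarsini, and Zseleva (2019), the published successor of IMS, prove learning from the ordered history at non-prohibitive prices. Crapis, Ifrach, Maglaras, and Scarsini (2017) and Besbes and Scarsini (2018) study simpler rules for reading aggregate ratings. Guarino, Harmgart, and Huck (2011) and Zhao (2026) consider aggregated or garbled records of actions taken on private signals, which our consumers do not have.

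Section 2 sets up the model and Section 3 states the classification. Section 4 treats the trajectory and Section 5 treats prices. All proofs are in the Appendix.

### Notation

We write $F_X$, $\bar F_X=1-F_X$, and $f_X$ for the distribution function, survival function, and density of $X$. The Bernoulli divergence is

$$D(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.$$

The positive constants $c,C$ depend only on the primitives and may change from line to line. The relation $x\asymp y$ means $cy\le x\le Cy$.

## 2 The model

A product has quality $Q\in\{L,H\}$, where $H>L$ and $\mathsf P(Q=H)=\pi_0\in(0,1)$. It is sold at a fixed price $p$. We write $\mathsf P_q$ and $\mathsf E_q$ for probability and expectation given $Q=q$.

Consumers arrive one at a time. Consumer $t$ knows his type $\Theta_t$. He receives $\Theta_t+Q+\varepsilon_t-p$ if he buys and $0$ otherwise. The types are i.i.d., the noise terms $\varepsilon_t$ are i.i.d. with mean zero, and types, noise, and quality are independent. A consumer who assigns probability $\pi$ to $H$ therefore buys when

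$$\Theta_t\ge\theta(\pi):=p-\pi H-(1-\pi)L.$$

A buyer posts a like if his payoff is nonnegative and a dislike otherwise. Non-buyers leave no trace. We maintain the following assumption.

**Assumption 2.1.** The functions $F_\Theta$ and $F_\varepsilon$ are continuous, the support of $\varepsilon$ is $\mathbb R$, and the price is not prohibitive: $\bar F_\Theta(p-L)>0$.

At belief $\pi$ and quality $q$, a buyer posts a like with probability

$$a_q(\pi)=\frac1{\bar F_\Theta(\theta(\pi))}\int_{\theta(\pi)}^\infty\bar F_\varepsilon(p-q-x)\,\mathrm dF_\Theta(x).$$

Let $U_n$ be the number of likes among the first $n$ reviews. Put $f_n(u)=\mathsf P_H(U_n=u)$ and $g_n(u)=\mathsf P_L(U_n=u)$. A consumer who sees $u$ likes and $n-u$ dislikes holds the belief

$$\pi(n,u)=\frac{\pi_0f_n(u)}{\pi_0f_n(u)+(1-\pi_0)g_n(u)},\tag{2.1}$$

and the next review satisfies

$$\mathsf P_q(U_{n+1}=U_n+1\mid U_0,\dots,U_n)=a_q(\pi(n,U_n)).\tag{2.2}$$

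Starting from $U_0=0$, these two equations determine the process. Define

$$\pi_n=\pi(n,U_n),\qquad \ell(n,u)=\log\frac{f_n(u)}{g_n(u)},\qquad \ell_n=\ell(n,U_n).$$

Reviews never stop arriving, so counting time in reviews does not affect almost sure convergence.

**Remark 2.2** (Information). The belief (2.1) averages over the $\binom nu$ orderings of the reviews, as in Section 6 of IMS. We take the counts and the price to be all that a consumer sees. In particular, he does not know his arrival index, which would reveal the number of non-buyers. Our negative results are claimed only for this information structure. Formula (2.1) is also the posterior under a diffuse prior on the arrival index. Indeed, the expected number of consumers who see $(n,u)$ is $\mathsf P_q(U_n=u)/\bar F_\Theta(\theta(\pi(n,u)))$, and the denominator does not depend on $q$.

The functions $a_q$ are nonincreasing, because optimism attracts lower types (IMS, Proposition 4.2). Their extreme values are

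$$\alpha:=a_H(1)\le\alpha':=a_H(0),\qquad \beta':=a_L(1)\le\beta:=a_L(0).$$

Although $a_H>a_L$ at each belief, $\alpha-\beta$ can have either sign.

## 3 Asymptotic learning

We measure the error after $n$ reviews by

$$\mathrm{err}_n=\mathsf E\,\big|\pi_n-\mathbb 1_{\{Q=H\}}\big|.$$

*Learning in probability* means $\mathrm{err}_n\to0$. *Almost sure learning* means $\pi_n\to\mathbb 1_{\{Q=H\}}$ with probability 1. Beliefs *oscillate* if $\liminf\pi_n=0$ and $\limsup\pi_n=1$.

When $\alpha>\beta$, there is a unique $\gamma\in(\beta,\alpha)$ with $D(\gamma\|\alpha)=D(\gamma\|\beta)$. We denote this common value, the Chernoff information, by $\kappa$.

**Assumption 3.1.** (a) The noise has a log-concave density. (b) The types have a bounded density.

Part (a) is the hypothesis of Corollary 6.1 of IMS, on which their learning result for counts rests.

**Theorem 3.2.**

(a) *If $\alpha>\beta$, then almost sure learning holds and $n^{-1}\log\mathrm{err}_n\to-\kappa$.*

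(b) *If $\alpha=\beta$ and Assumption 3.1 holds, then*

$$\mathrm{err}_n=O\Big(\frac{\log n}{\sqrt n}\Big)\qquad\text{and}\qquad\sum_{k<n}\mathrm{err}_k\asymp\sqrt n,$$

*but beliefs oscillate with probability 1.*

(c) *If $\alpha<\beta$ and Assumption 3.1(a) holds, then $\inf_n\mathrm{err}_n>0$, $\sup_n\mathsf E|\ell_n|<\infty$, and beliefs oscillate with probability 1.*

*In particular, under Assumption 3.1 and for every prior, almost sure learning holds if and only if $\alpha>\beta$, and learning in probability holds if and only if $\alpha\ge\beta$.*

The proofs of (b) and (c) use a deterministic threshold $z_n$. Tallies above it favor $H$ and tallies below it favor $L$, with a strength that grows at least linearly in the distance. Well above the threshold, a good product collects likes at rate $\alpha$. Well below it, a bad product collects them at rate $\beta$. If $\alpha<\beta$, both tallies are driven back to the threshold. If $\alpha=\beta$, they behave like random walks reflected on opposite sides of it, which are rarely near the threshold but keep returning to it. The difficulty is that $z_n$ itself depends on the laws of both walks.

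A condition on the marginal types can replace log-concavity in the criterion for almost sure learning.

**Proposition 3.3.** *Suppose that on $[p-H,p-L]$ the types have a density that is bounded and bounded away from zero. For any noise allowed by Assumption 2.1, almost sure learning holds if and only if $\alpha>\beta$. Moreover, $\sum_{k<n}\mathrm{err}_k$ has order $1$, $\sqrt n$, or $n$ according as $\alpha>\beta$, $\alpha=\beta$, or $\alpha<\beta$.*

## 4 Structure of the learning trajectory

We first compute the speed at which a typical belief path approaches the truth. Define

$$I_H=\min_s\Big\{s\kappa+(1-s)D\Big(\frac{\alpha-s\gamma}{1-s}\,\Big\|\,\beta'\Big)\Big\},\qquad I_L=\min_s\Big\{s\kappa+(1-s)D\Big(\frac{\beta-s\gamma}{1-s}\,\Big\|\,\alpha'\Big)\Big\}.$$

Each minimum is over the $s\in[0,1)$ for which the first argument of $D$ lies in $[0,1]$.

**Proposition 4.1.** *If $\alpha>\beta$, then almost surely $\ell_n/n\to I_H$ when $Q=H$, and $\ell_n/n\to-I_L$ when $Q=L$.*

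The formula for $I_H$ describes the most likely way for a bad product to earn a share $\alpha$ of likes. For a fraction $s$ of the time its share stays just below $\gamma$, so that it keeps the favorable selection of buyers produced by pessimism. It then climbs to $\alpha$ while facing the less favorable selection produced by optimism.

If the order of reviews were public, the speed under $H$ would be $D(\alpha\|\beta')$ per review. This is the limit of the expected increment of the log-likelihood ratio as the belief tends to 1.

**Corollary 4.2.** *If $\alpha>\beta$, then $D(\alpha\|\beta)\le I_H\le D(\alpha\|\beta')$. The first inequality is strict if and only if $\beta'<\beta$. The second is an equality if and only if $D(\gamma\|\beta')\le2\kappa$.*

The symmetric statement holds for $I_L$. Thus counts are exactly as fast as the ordered history when selection is moderate, and strictly slower when it is strong.

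As we understand it, the speed that Acemoglu et al. (2022) give for summary statistics is the divergence between the two limiting review distributions, here $D(\alpha\|\beta)$. For the posterior (2.1), that quantity is strictly below the true speed whenever beliefs affect who buys. None of our proofs uses their results.

When $\alpha<\beta$, the long-run rating does not depend on quality.

**Proposition 4.3.** *Let $\alpha<\beta$ and let Assumption 3.1(a) hold. There are a deterministic sequence $z_n$ and a constant $c>0$ such that*

$$\sup_n\mathsf E_q\,e^{c|U_n-z_n|}<\infty\qquad\text{for }q=H,L.$$

*Consequently $\mathsf E_HU_n-\mathsf E_LU_n$ is bounded, and $U_n=z_n+O(\log n)$ almost surely under either quality. Moreover, $\alpha<\liminf z_n/n\le\limsup z_n/n<\beta$.*

We do not prove that $z_n/n$ converges.

## 5 Pricing

For nonnegative types and $p\le L$, everybody buys, so $\alpha>\beta$. By continuity this persists slightly above $L$, which recovers Proposition 6.2 of IMS. At higher prices the answer depends on the failure rate $\lambda_\Theta=f_\Theta/\bar F_\Theta$.

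**Proposition 5.1.** *Suppose that the types have a density and support $[0,\infty)$.*

(a) *If $\lambda_\Theta$ is strictly increasing on $(0,\infty)$, then $\alpha>\beta$ at every price.*

(b) *If the types are exponential, then $\alpha>\beta$ for $p<H$ and $\alpha=\beta$ for all $p\ge H$.*

(c) *If $\lambda_\Theta$ is strictly decreasing on $(0,\infty)$, there is a price $p^*\in(L,H)$ such that $\alpha-\beta$ has the sign of $p^*-p$.*

If exponential types have mean at least $H$, that mean is the myopically optimal price at every belief (IMS, Lemma A.8). With log-concave noise, a seller who charges it faces beliefs that almost surely never settle.

Exponential types also exhibit both cases of Corollary 4.2. At $p=L$ we have $D(\gamma\|\beta')=\kappa$, so counts lose no speed at prices slightly above $L$. As $p\uparrow H$, $\kappa$ tends to zero while $D(\gamma\|\beta')$ does not, so counts become strictly slower.

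## A Proofs

### Proofs of Section 3

The monotonicity statements in the first lemma are due to IMS (Proposition 4.2 and Corollary A.6).

**Lemma A.1.**

(a) *The functions $a_q$ are continuous, and for some $\delta>0$ we have $\delta\le a_q\le1-\delta$ and $a_H-a_L\ge\delta$.*

(b) *Uniformly in $\pi\le\pi'$, we have $a_q(\pi)-a_q(\pi')\asymp F_\Theta(\theta(\pi))-F_\Theta(\theta(\pi'))\ge0$.*

(c) *Under Assumption 3.1(a), the ratios $a_H/a_L$ and $(1-a_H)/(1-a_L)$ are nondecreasing.*

*Proof.* Assumption 2.1 gives continuity and $0<a_L<a_H<1$ on $[0,1]$, hence (a).

For (b), let $h(x)=\bar F_\varepsilon(p-q-x)$, which is strictly increasing. Then

$$a_q(\pi)-a_q(\pi')=\frac1{\bar F_\Theta(\theta(\pi'))}\int_{\theta(\pi')}^{\theta(\pi)}\big(a_q(\pi)-h(x)\big)\,\mathrm dF_\Theta(x).$$

The integrand lies between $\min_\pi[a_q(\pi)-h(\theta(\pi))]>0$ and $1$.

The two ratios in (c) are weighted averages, over $x\ge\theta(\pi)$, of

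$$\frac{\bar F_\varepsilon(p-H-x)}{\bar F_\varepsilon(p-L-x)}\qquad\text{and}\qquad\frac{F_\varepsilon(p-H-x)}{F_\varepsilon(p-L-x)}.$$

Both are nonincreasing in $x$, since $\bar F_\varepsilon$ and $F_\varepsilon$ are log-concave. Raising $\pi$ lowers the cutoff and so adds larger values to each average. ∎

We next collect some facts used throughout.

**Overlap.** Let $w_n=\sum_u\min(f_n(u),g_n(u))$ and $W_n=\sum_{k<n}w_k$. By (2.1),

$$f_n(u)\big(1-\pi(n,u)\big)\asymp\min(f_n(u),g_n(u))\asymp g_n(u)\,\pi(n,u).$$

Hence $\mathrm{err}_n\asymp w_n$. If the types have a bounded density on $[p-H,p-L]$, Lemma A.1(b) gives, at every $(n,u)$,

$$f_n\cdot(a_H-\alpha)\le C\min(f_n,g_n),\qquad g_n\cdot(\beta-a_L)\le C\min(f_n,g_n),\tag{A.1}$$

where $a_q$ is evaluated at $\pi(n,u)$. If the density is bounded away from zero there, the reverse inequalities hold with $c$ in place of $C$. The definition of $\ell$ also gives

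$$\mathsf P_H(\ell_n\le-x)\le e^{-x},\qquad\mathsf P_L(\ell_n\ge x)\le e^{-x}.\tag{A.2}$$

**Symmetry.** Exchanging $H$ with $L$ and likes with dislikes replaces $(a_H(\pi),a_L(\pi))$ by $(1-a_L(1-\pi),\,1-a_H(1-\pi))$. It replaces $\ell$ by $-\ell$ and $(\alpha,\beta)$ by $(1-\beta,1-\alpha)$. It preserves $\alpha-\beta$, the monotonicity of $a_q$, Lemma A.1(a,c), and (A.1) with its reverse. Every statement below for $H$ therefore has a counterpart for $L$.

**Coupling.** Take i.i.d. uniform variables $\xi_k$ on $[0,1]$ and set $U_{k+1}-U_k=\mathbb 1\{\xi_k\le a_q(\pi_k)\}$. Under $H$,

$$U_n=S_n+N_n,\qquad S_n=\sum_{k<n}\mathbb 1\{\xi_k\le\alpha\},$$

where $N_n$ is nondecreasing. We say that a *bonus* occurs at step $k$ if $N_{k+1}>N_k$. Its conditional probability is $a_H(\pi_k)-\alpha$. Chernoff's bound for $S_n$ and its counterpart give

$$\mathsf P_H(U_n\le xn)\le e^{-nD(x\|\alpha)}\quad(x\le\alpha),\qquad\mathsf P_L(U_n\ge xn)\le e^{-nD(x\|\beta)}\quad(x\ge\beta).\tag{A.3}$$

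Put $b_k^H=\mathsf E_Ha_H(\pi_k)-\alpha\ge0$ and $b_k^L=\beta-\mathsf E_La_L(\pi_k)\ge0$. When both walks use the same $\xi_k$, the $H$ walk never falls below the $L$ walk. They cannot cross without meeting, and when they meet they face the same belief, at which $a_H>a_L$. Thus

$$m_n:=\mathsf E_HU_n-\mathsf E_LU_n=(\alpha-\beta)n+\sum_{k<n}(b_k^H+b_k^L)\ge0.\tag{A.4}$$

Call a slope $x\in(0,1]$ *good* if $\min\{\ell(n,u):xn\le u\le n\}\to\infty$.

**Lemma A.2.**

(a) *Let $x$ be good. Uniformly over $k<n$, $xk\le v\le k$, and $u\ge xn$ with $y=(u-v)/(n-k)\in[0,1]$,*

$$\mathsf P_q\big(U_n=u,\ U_j\ge xj\text{ for }k\le j\le n\mid U_k=v\big)=e^{-(n-k)D(y\|a_q(1))+o(n)}.$$

(b) *Let $\alpha>\beta$. Every $x\in(\gamma,1]$ is good. If $u_n/n\to y\in[\gamma,\alpha]$, then $f_n(u_n)=e^{-nD(y\|\alpha)+o(n)}$.*

*Proof.* (a) On and above the line of slope $x$, the like probability tends uniformly to $a=a_q(1)$. Each path in the event therefore has probability $a^{u-v}(1-a)^{n-k-u+v}e^{o(n)}$. Every sequence of steps has a cyclic shift whose path stays on or above its chord: start where the path minus the chord is smallest. The number of paths in the event thus lies between $\binom{n-k}{u-v}/(n-k)$ and $\binom{n-k}{u-v}$. Stirling's formula gives the claim.

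(b) The slope 1 is good because $\ell(n,n)\ge\delta n$. Let $x$ be good and let $y=u/n\in[\gamma/2,x]$. Consider paths that have $u$ likes at time $\lfloor u/x\rfloor$ and only dislikes afterwards. Part (a) gives, uniformly in such $u$,

$$-\frac1n\log f_n(u)\le D(x\|\alpha)+\Big(1-\frac yx\Big)\log\frac1\delta+o(1).\tag{A.5}$$

Suppose that the infimum $x^*$ of the good slopes exceeds $\gamma$. Then $D(x^*\|\alpha)<D(x^*\|\beta)$. Choose a good $x$ and an $x'\in(\gamma,x^*)$, both close to $x^*$. For large $n$ and all $y\in[x',x]$, the right side of (A.5) is then below $D(y\|\beta)-c$. By (A.3), $\ell(n,u)\ge cn$ for these $u$. So $x'$ is good, a contradiction.

The last claim follows from (A.3) and from (A.5) with $x\downarrow y$. ∎

*Proof of Theorem 3.2(a).* By (A.3),

$$w_n\le\mathsf P_H(U_n\le\gamma n)+\mathsf P_L(U_n>\gamma n)\le2e^{-\kappa n}.$$

The errors are summable, which gives almost sure learning. By Lemma A.2(b) and its counterpart, $f_n(\lfloor\gamma n\rfloor)$ and $g_n(\lfloor\gamma n\rfloor)$ both equal $e^{-\kappa n+o(n)}$. Their minimum is a lower bound for $w_n$. ∎

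The next lemma constructs the threshold. Its starting point is the comparison of two review orders in Proposition 4.1 of IMS.

**Lemma A.3.** *Let Assumption 3.1(a) hold.*

(a) *For $0\le u\le n$, we have $\ell(n+1,u+1)\ge\ell(n,u)+\delta$ and $\ell(n+1,u)\le\ell(n,u)-\delta$.*

(b) *There are deterministic $z_n\in\{-\frac12,\frac12,\dots,n+\frac12\}$ with $z_{n+1}-z_n\in\{0,1\}$ and*

$$\operatorname{sign}(u-z_n)\,\ell(n,u)\ge2\delta|u-z_n|-\delta\ge0.$$

(c) *If $\mathsf P_H(\ell_n\to\infty)=0$, then beliefs oscillate $\mathsf P_H$-almost surely.*

(d) *If $\alpha\le\beta$, then for every $M\ge0$ there are $j$ and $K$ such that $\mathsf P_H(\ell_k\le M)\le Kb^H_{k+j}$ for all $k$.*

*Proof.* (a) Evaluate $a_q$ at the belief with log-likelihood ratio $\ell$, and define

$$T_+\ell=\ell+\log\frac{a_H}{a_L},\qquad T_-\ell=\ell+\log\frac{1-a_H}{1-a_L}.$$

By Lemma A.1, $T_+\ell\ge\ell+\delta$ and $T_-\ell\le\ell-\delta$, and both increments are nondecreasing in $\ell$. Both maps are therefore increasing, and

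$$T_+T_-\ell\le T_+\ell+T_-\ell-\ell\le T_-T_+\ell.$$

We show by induction on $n$ that $\ell(n+1,u+1)\ge T_+\ell(n,u)$ and $\ell(n+1,u)\le T_-\ell(n,u)$. The inequalities for $\ell(n+1,n+1)$ and $\ell(n+1,0)$ are equalities, which also settles $n=0$.

Let $1\le u\le n$. The state $(n+1,u)$ has two predecessors, so $\ell(n+1,u)$ lies between $T_+\ell(n,u-1)$ and $T_-\ell(n,u)$. With $\ell^*=\ell(n-1,u-1)$, the induction hypothesis gives

$$T_+\ell(n,u-1)\le T_+T_-\ell^*\le T_-T_+\ell^*\le T_-\ell(n,u).$$

Hence $T_+\ell(n,u-1)\le\ell(n+1,u)\le T_-\ell(n,u)$, as required.

(b) Part (a) implies $\ell(n,u+1)\ge\ell(n,u)+2\delta$. Take $z_n=\min\{u:\ell(n,u)\ge0\}-\frac12$. Its increments are 0 or 1, again by (a).

(c) A run of $j$ dislikes has conditional probability at least $\delta^j$ and lowers $\ell$ by at least $j\delta$. Runs of likes act similarly. By Lévy's zero–one law, $\liminf\ell_n$ and $\limsup\ell_n$ almost surely belong to $\{-\infty,\infty\}$. The hypothesis excludes $\ell_n\to\infty$, and (A.2) excludes $\ell_n\to-\infty$.

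(d) Since $a_H(0)\ge\beta+\delta\ge\alpha+\delta$, there is an $M_0>0$ such that $a_H-\alpha\ge\delta/2$ whenever $\ell\le-M_0$. For $j\ge(M+M_0)/\delta$, a run of $j$ dislikes shows that $b^H_{k+j}\ge(\delta/2)\,\delta^j\,\mathsf P_H(\ell_k\le M)$. ∎

Write $X_n=U_n-z_n$. By (A.2) and Lemma A.3(b), for $x>0$,

$$\mathsf P_H(X_n\le-x)\le Ce^{-2\delta x},\qquad\mathsf P_L(X_n\ge x)\le Ce^{-2\delta x}.\tag{A.6}$$

In particular,

$$\mathsf E_LU_n-C\le z_n\le\mathsf E_HU_n+C.\tag{A.7}$$

For the boundary case, put $Y_k=U_k-\alpha k$ and $Z_n=\max_{k\le n}|S_k-\alpha k|$. Doob's inequality gives $\mathsf EZ_n^2\le n$. Let $\varphi_k$ be the binomial$(k,\alpha)$ mass function. Extend mass functions by zero to $\mathbb Z$, and write $\nabla h(u)=h(u)-h(u-1)$. The following lemma does not need log-concavity.

**Lemma A.4.**

(a) *Under $H$, the number of bonuses at steps $k<n$ with $Y_k\le y$ is at most $(y+1+Z_n)^+$.*

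(b) *For all $k$,*

$$\|\nabla f_k\|_\infty\le\frac C{k+1}+C\sum_{j<k}\frac{b_j^H}{(k-j)^{3/2}},\qquad\|f_k-\varphi_k\|_1\le C\sum_{j<k}\frac{b^H_j}{(k-j)^{1/2}}.$$

(c) *If $\alpha=\beta$ and (A.1) holds, then $W_n\ge c\sqrt n$.*

*Proof.* (a) If the last such bonus occurs at step $k$, their number is at most $N_k+1=Y_k-(S_k-\alpha k)+1$.

(b) The function $\rho_j(u)=f_j(u)[a_H(\pi(j,u))-\alpha]$ is nonnegative and has total mass $b_j^H$. Equation (2.2) reads $f_{j+1}=\varphi_1*f_j-\nabla\rho_j$. Therefore

$$f_k=\varphi_k-\sum_{j<k}(\nabla\varphi_{k-1-j})*\rho_j.$$

For $r=0,1,2$, Fourier inversion gives

$$\|\nabla^r\varphi_t\|_\infty\le\int_{|\omega|\le\pi}|\omega|^re^{-ct\omega^2}\,\mathrm d\omega\le C(t+1)^{-(r+1)/2}.$$

Unimodality gives $\|\nabla\varphi_t\|_1=2\|\varphi_t\|_\infty$. Both estimates follow.

(c) Part (b), its counterpart, and (A.1) yield

$$2(1-w_k)=\|f_k-g_k\|_1\le C\sum_{j<k}w_j(k-j)^{-1/2}.$$

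Summing over $k<n$ gives $2(n-W_n)\le C\sqrt n\,W_n$. ∎

*Proof of Theorem 3.2(b).* By (A.1), $b_k^H+b_k^L\le Cw_k$.

*Step 1: cumulative error.* Let $\tilde w_k=\mathsf E_H\min(1,e^{-\delta X_k})$. Since $w_k=\mathsf E_H\min(1,e^{-\ell_k})$, Lemma A.3(b) gives $w_k\le C\tilde w_k$. For $u>z_k$,

$$f_k(u)\le f_k(z_k-\tfrac12)+(u-z_k+\tfrac12)\|\nabla f_k\|_\infty.$$

Hence $\tilde w_k\le C\,\mathsf P_H(X_k<0)+C\|\nabla f_k\|_\infty$. By Lemma A.3(d) with $M=0$ and Lemma A.4(b), there is a fixed $j_0$ such that

$$\tilde w_k\le C\Big(b^H_{k+j_0}+\frac1{k+1}+\sum_{j<k}\frac{b^H_j}{(k-j)^{3/2}}\Big).\tag{A.8}$$

Take $n\ge j_0^2$ and let $J=\{0\le j<n+j_0:z_j\le\alpha j+\sqrt n\}$. If $j\in J$ and $Y_j>2\sqrt n$, then $X_j>\sqrt n$. In that case (A.1) and Lemma A.3(b) bound the bonus probability by $Ce^{-2\delta\sqrt n}$. The bonuses with $Y_j\le2\sqrt n$ are bounded by Lemma A.4(a). Thus

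$$\sum_{j\in J}b_j^H\le C\sqrt n.$$

The sequence $z_j-\alpha j$ changes by at most 1 per step. If $k<n$ and $z_k\le\alpha k$, every index in (A.8) within distance $\sqrt n$ of $k$ therefore belongs to $J$. For the remaining indices we use $\sum_{t>\sqrt n}t^{-3/2}\le Cn^{-1/4}$. Summing (A.8) gives

$$\sum_{k<n:\ z_k\le\alpha k}w_k\le C\sqrt n+Cn^{-1/4}W_n.$$

Since $\alpha=\beta$, symmetry gives the same bound for the indices with $z_k\ge\alpha k$. Adding the two bounds and absorbing the last term for large $n$ yields $W_n\le C\sqrt n$. Lemma A.4(c) supplies the lower bound.

*Step 2: oscillation.* By Step 1, (A.7), and (A.8), there is a constant $C_1$ such that, for $n\ge1$,

$$z_n\ge\alpha n-\sum_{k<n}b_k^L-C\ge\alpha n-C_1\sqrt n,\qquad\sum_{k<n}\tilde w_k\le C\sqrt n.$$

Work under $H$, and let $\mathcal E=\{\ell_k\to\infty\}$. If $\ell_k>M>0$, then $X_k>0$ and the bonus probability is at most

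$$Ce^{-\ell_k}\le Ce^{-M/2}e^{-\delta X_k}.$$

The expected number of such bonuses before time $n$ is thus at most $Ce^{-M/2}\sqrt n$, with $C$ independent of $M$. On $\mathcal E$ there are only finitely many other bonuses. As $M$ is arbitrary, $\mathbb 1_{\mathcal E}N_n/\sqrt n\to0$ in probability. On $\mathcal E$ we also have $S_n+N_n>z_n$ eventually. It follows that

$$\mathsf P_H\big(\mathcal E\cap\{S_n\le\alpha n-(C_1+1)\sqrt n\}\big)\to0.$$

On the other hand, this probability tends to $c_1\mathsf P_H(\mathcal E)$, where $c_1>0$ is a normal tail probability. For an event determined by finitely many $\xi_k$, this is the central limit theorem. It extends to $\mathcal E$ by approximating $\mathcal E$ with such events. Hence $\mathsf P_H(\mathcal E)=0$. Lemma A.3(c) and symmetry give oscillation under both qualities.

*Step 3: error at a given time.* We compare a curved barrier with a flat one by Gaussian log-concavity, a device also used for random barriers (see Mallein and Miłoś, 2018). We need two published results.

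- The walk $S_t-\alpha t$, $t\le n$, can be coupled with a centered Gaussian random walk $G_t$ of the same variance so that $\max_{t\le n}|S_t-\alpha t-G_t|\le C\log n$ outside an event of probability $C/n$ (Komlós, Major, and Tusnády, 1976).
- The distribution function of a log-concave density on $\mathbb R^n$ is log-concave (Prékopa, 1973).

Let $x=\delta^{-1}\log n$, and define the deterministic vector $\zeta$ by $\zeta_t=z_n-z_{n-t}-\alpha t$ for $1\le t\le n$. Under $H$, (A.6) shows that $X_k\ge-x$ for all $k\le n$, outside an event of probability $C/n$. If in addition $X_n\le x$, then

$$S_n-S_{n-t}-\alpha t\le U_n-U_{n-t}-\alpha t\le\zeta_t+2x\qquad(1\le t\le n).$$

As a process in $t$, the left side has the law of $S_t-\alpha t$. Take $r$ to be a sufficiently large multiple of $\log n$, and put

$$\Psi(\zeta)=\mathsf P(G_t\le\zeta_t+r\text{ for }1\le t\le n).$$

The coupling gives $\mathsf P_H(X_n\le x)\le\Psi(\zeta)+C/n$. By (A.6),

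$$w_n\le\mathsf P_H(X_n\le x)+\mathsf P_L(X_n>x)\le\Psi(\zeta)+C/n.$$

Since $\alpha=\beta$, the symmetric argument gives $w_n\le\Psi(-\zeta)+C/n$. Log-concavity of $\Psi$ implies $\min\{\Psi(\zeta),\Psi(-\zeta)\}\le\Psi(0)$.

Finally, embed $G$ in a Brownian motion. Outside an event of probability $C/n$, its maximum on $[0,n]$ exceeds its maximum at integer times by at most $\log n$. The reflection principle then gives $\Psi(0)\le C\log n/\sqrt n$. ∎

The case $\alpha<\beta$ rests on a drift argument applied to the two laws together.

**Lemma A.5.** *If $\alpha<\beta$ and Assumption 3.1(a) holds, then $\sup_n\mathsf E_qe^{c|X_n|}<\infty$ for some $c>0$ and both $q$.*

*Proof.* Let $\Delta=\beta-\alpha$. Choose $M$ such that $e^{-M}\le\Delta/4$, and such that $\beta-a_L\le\Delta/4$ whenever $\ell\le-M$. By (A.2),

$$b_k^L\le\frac\Delta2+\mathsf P_L(|\ell_k|\le M)\le\frac\Delta2+e^M\,\mathsf P_H(\ell_k\le M).$$

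Apply Lemma A.3(d) and symmetry. Shifting the index by $j$ changes a sum of consecutive $b_k^q$ by at most $j$. We obtain constants $K\ge1$ and $C_0>0$ such that, for every integer interval $J$ and both $q$,

$$\sum_{k\in J}(b_k^H+b_k^L)\le\frac\Delta2|J|+K\sum_{k\in J}b_k^q+C_0.\tag{A.9}$$

Set $\eta=\Delta/(16K)$ and

$$A_n=\eta^{-1}\log\mathsf E_He^{\eta U_n},\qquad B_n=-\eta^{-1}\log\mathsf E_Le^{-\eta U_n}.$$

Both sequences have increments in $[0,1]$. By Jensen's inequality, $\sigma_n^H=A_n-\mathsf E_HU_n$ and $\sigma_n^L=\mathsf E_LU_n-B_n$ are nonnegative.

Let $\tilde a_k$ be the mean of $a_H(\pi(k,u))$ under the law proportional to $e^{\eta u}f_k(u)$. Then

$$A_{k+1}-A_k=\eta^{-1}\log\big(1+(e^\eta-1)\tilde a_k\big)\le\tilde a_k+\eta.$$

By Lemma A.3(a), $a_H(\pi(k,u))$ is nonincreasing in $u$. Tilting toward larger $u$ lowers its mean, so $\tilde a_k\le\alpha+b_k^H$.

Next choose $x$ such that $a_H(\pi_k)\le\alpha+\eta$ whenever $X_k>x$. The tilted probability of $\{X_k\le x\}$ is at most $e^{\eta(z_k+x-A_k)}$. Hence there is an $R$ such that $A_k-z_k\ge R$ implies $\tilde a_k\le\alpha+2\eta$. We conclude that

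$$\sigma^H_{k+1}-\sigma^H_k\le\eta\ \text{ always},\qquad\sigma^H_{k+1}-\sigma^H_k\le3\eta-b_k^H\ \text{ if }A_k-z_k\ge R.\tag{A.10}$$

After enlarging $R$, the same bounds hold for $\sigma^L$ and $b^L$, with the condition $z_k-B_k\ge R$.

Define $\Phi_n=m_n+K(\sigma_n^H+\sigma_n^L)$. Since $m_n\ge0$,

$$A_n-B_n\le\Phi_n\le K(A_n-B_n).$$

Fix an integer $\tau\ge4C_0/\Delta$, and suppose that $\Phi_n\ge2K(R+\tau)$. Then $A_n-z_n$ or $z_n-B_n$ is at least $R+\tau$. By symmetry, assume the former. Then $A_k-z_k\ge R$ for $n\le k<n+\tau$, and (A.4), (A.10), and (A.9) give

$$\Phi_{n+\tau}-\Phi_n\le\sum_{k=n}^{n+\tau-1}\big(-\Delta+b_k^H+b_k^L+4K\eta-Kb_k^H\big)\le-\frac{\tau\Delta}4+C_0\le0.$$

Since $\Phi_n$ has bounded increments, it is bounded. By (A.7), $B_n-C\le z_n\le A_n+C$, so $A_n-z_n$ and $z_n-B_n$ are bounded too. This bounds $\mathsf E_He^{\eta X_n}$ and $\mathsf E_Le^{-\eta X_n}$. The opposite tails are controlled by (A.6). ∎

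*Proof of Theorem 3.2(c).* By Lemma A.5, there is an $r$ such that $|\mathsf E_qX_k|\le r$ and $\mathsf P_q(|X_k|\le r)\ge\frac12$ for all $k$ and $q$. The increments of $\mathsf E_qU_k$ lie in $[\delta,1-\delta]$, so

$$\delta t-2r\le z_n-z_{n-t}\le(1-\delta)t+2r\qquad(0\le t\le n).$$

Given $0\le u\le n$, put $t=\lceil(|u-z_n|+3r)/\delta\rceil$. If $t\le n$, every $v$ with $|v-z_{n-t}|\le r$ satisfies $0\le u-v\le t$. Hence $\mathsf P_q(U_n=u)\ge\delta^t/2$. If $t>n$, the same bound holds because every path of length $n$ has probability at least $\delta^n$. Thus

$$\min(f_n(u),g_n(u))\ge e^{-C(1+|u-z_n|)}.$$

Taking $|u-z_n|=\frac12$ gives $w_n\ge c$. The bound also gives $|\ell_n|\le C(1+|X_n|)$, so $\sup_n\mathsf E_q|\ell_n|<\infty$. By Fatou's lemma, $\mathsf P_H(\ell_n\to\infty)=0$. Lemma A.3(c) and symmetry complete the proof. ∎

*Proof of Proposition 3.3.* Here (A.1) holds together with its reverse. The case $\alpha>\beta$ is Theorem 3.2(a). If $\alpha<\beta$, then (A.4) gives $(\beta-\alpha)n\le CW_n$. So $W_n\asymp n$, and learning fails even in probability.

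Let $\alpha=\beta$. Lemma A.4(c) gives $W_n\ge c\sqrt n$. By the reverse of (A.1), the contribution to $W_n$ of any set of states $(k,u)$ is at most $C$ times the expected number of bonuses at those states. By Lemma A.4(a), the states with $u-\alpha k\le y$ therefore contribute at most $C\,\mathsf E(y+1+Z_n)^+$. By symmetry, so do those with $u-\alpha k\ge-y$.

Taking $y=0$ gives $W_n\le C\sqrt n$. Taking $y=-R\sqrt n$ shows that the states with $|u-\alpha k|\ge R\sqrt n$ contribute at most

$$C\,\frac{\mathsf E(1+Z_n)^2}{R\sqrt n}\le\frac{C\sqrt n}R.$$

Suppose that almost sure learning holds, and fix $R$. Under $H$, count the bonuses at steps $k<n$ with $\ell_k\le0$ and $Y_k\le R\sqrt n$. This count, divided by $\sqrt n$, tends to zero almost surely. It is bounded in $L^2$ by Lemma A.4(a), so its mean tends to zero as well.

The states with $|u-\alpha k|<R\sqrt n$ and $\ell(k,u)\le0$ thus contribute $o(\sqrt n)$. By symmetry, so do those with $\ell(k,u)\ge0$. Letting $R\to\infty$ gives $W_n=o(\sqrt n)$, a contradiction. ∎

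### Proofs of Section 4

*Proof of Proposition 4.1.* By symmetry it suffices to treat $Q=H$. Then $\pi_n\to1$, so the strong law for bounded martingale differences gives $U_n/n\to\alpha$. Let $u_n/n\to\alpha$ be any deterministic sequence. Lemma A.2(b) gives $f_n(u_n)=e^{o(n)}$. It remains to show that $-n^{-1}\log g_n(u_n)\to I_H$.

We split each path at its last crossing of a line, as is customary for large deviations with discontinuous transition probabilities (see Dupuis, Ellis, and Weiss, 1991). Fix $x\in(\gamma,\alpha)$ and take $n$ large. For a path ending at $u_n$, let $k$ be the least time such that $U_j\ge xj$ for all $k\le j\le n$. Then $U_k=\lceil xk\rceil$. Define

$$\Pi_k=g_k(\lceil xk\rceil)\;\mathsf P_L\big(U_n=u_n,\ U_j\ge xj\text{ for }k\le j\le n\mid U_k=\lceil xk\rceil\big).$$

By the Markov property, $\max_k\Pi_k\le g_n(u_n)\le\sum_k\Pi_k$.

Lemma A.2(a), with $a_L(1)=\beta'$, evaluates the second factor of $\Pi_k$. The first factor satisfies

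$$e^{-\kappa k-C(x-\gamma)k-o(k)}\le g_k(\lceil xk\rceil)\le e^{-\kappa k},$$

with $C$ independent of $x$. The upper bound follows from (A.3). For the lower bound, require the last $i=\lceil k(x-\gamma)/(1-\gamma)\rceil$ of the $k$ reviews to be likes, which has conditional probability at least $\delta^i$. Since $(\lceil xk\rceil-i)/(k-i)\to\gamma$, the counterpart of Lemma A.2(b) gives $g_{k-i}(\lceil xk\rceil-i)=e^{-\kappa(k-i)+o(k)}$.

Writing $s=k/n$, we find that all limit points of $-n^{-1}\log g_n(u_n)$ lie in $[I(x),\,I(x)+C(x-\gamma)]$, where

$$I(x)=\min_{0\le s\le(1-\alpha)/(1-x)}\Big\{s\kappa+(1-s)D\Big(\frac{\alpha-sx}{1-s}\,\Big\|\,\beta'\Big)\Big\}.$$

By continuity, $I(x)\to I_H$ as $x\downarrow\gamma$. ∎

*Proof of Corollary 4.2.* Let $y=(\alpha-s\gamma)/(1-s)$, so that $y\ge\alpha>\beta\ge\beta'$. By convexity of $D(\cdot\|\beta)$,

$$s\kappa+(1-s)D(y\|\beta')\ge sD(\gamma\|\beta)+(1-s)D(y\|\beta)\ge D(\alpha\|\beta).$$

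The first inequality is strict if $\beta'<\beta$, and the minimum over $s$ is attained. The choice $s=0$ gives $I_H\le D(\alpha\|\beta')$, which also settles the case $\beta'=\beta$.

The objective is convex in $s$, being a linear term plus the perspective of a convex function. Its derivative at $s=0$ is

$$\kappa-D(\alpha\|\beta')+(\alpha-\gamma)\log\frac{\alpha(1-\beta')}{\beta'(1-\alpha)}=\kappa+D(\gamma\|\alpha)-D(\gamma\|\beta')=2\kappa-D(\gamma\|\beta').$$

So $s=0$ is optimal exactly when $D(\gamma\|\beta')\le2\kappa$. ∎

*Proof of Proposition 4.3.* The moment bound is Lemma A.5. It implies $\mathsf E_qU_n=z_n+O(1)$ and, by the Borel–Cantelli lemma, $U_n-z_n=O(\log n)$ almost surely.

By Theorem 3.2(c), there is an $M$ with $\mathsf P_H(\ell_k\le M)\ge\frac12$ for all $k$. Lemma A.3(d) then gives $b_k^H\ge c$ for large $k$. Since $z_n=\alpha n+\sum_{k<n}b_k^H+O(1)$, we obtain $\liminf z_n/n>\alpha$. The other inequality is symmetric. ∎

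### Proofs of Section 5

*Proof of Proposition 5.1.* Let $\varepsilon^-=\max(-\varepsilon,0)$, set $\lambda_\Theta=0$ on the negative half-line, and define the continuous function

$$\psi(s)=\mathsf P(\Theta+\varepsilon\ge s\mid\Theta\ge s)=\mathsf E\exp\Big(-\int_s^{s+\varepsilon^-}\lambda_\Theta(x)\,\mathrm dx\Big).$$

Then $\alpha-\beta=\psi(p-H)-\psi(p-L)$.

For $s\le0$ we have $\psi(s)=\mathsf E\bar F_\Theta(s+\varepsilon^-)$, which is strictly decreasing because $\varepsilon$ has full support. On $[0,\infty)$, $\psi$ is strictly decreasing in case (a), constant in case (b), and strictly increasing in case (c). This proves (a) and (b).

In case (c), $\alpha-\beta$ is positive for $p\le L$ and negative for $p\ge H$. On $[L,H]$ it is continuous and strictly decreasing in $p$, so it has exactly one zero. ∎
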